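# Positive Semidefinite Elements of High-Order Subdifferentials at Degenerate Minima: Order versus Dimension

Claude

*Autonomous unpublished manuscript*

Let $k$ be odd, and let a real-valued $C^{k,1}$ function on $\mathbb R^n$ have a local minimum at which its first $k$ derivatives vanish. We ask whether its $(k+1)$th order subdifferential there must contain a positive semidefinite form. This is classical for $k=1$. We prove that the answer is yes if $k+1\ge 250\,n^{3/2}\log n$ and no if $3\le k\le n-6$. For each odd $k\ge3$ and all sufficiently large $n$, there are convex counterexamples.

## 1. Introduction

Hiriart-Urruty, Strodiot, and Nguyen [1] introduced the generalized Hessian of a $C^{1,1}$ function. They showed that, at a local minimum, every direction admits an element that is nonnegative in that direction. Luc [2] developed the subdifferential $\partial^{k+1}f$ and a Taylor formula for $C^{k,1}$ functions, and He and Zhang [3] extended this theory to vector optimization. The sufficient conditions of [3] require every element of $\partial^{k+1}f(\bar x)$ to be positive definite. The necessary condition [3, Theorem 9], for strongly $C$-quasiconvex functions and odd $k$, supplies an element that may change with the direction. Later necessary conditions, such as those in [4, 5], are also stated direction by direction.

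For smooth functions, one form serves all directions. We therefore ask for which $n$ and which odd $k$ the following statement is true.

> $(\mathrm P_{n,k})$ If a $C^{k,1}$ function $f:\mathbb R^n\to\mathbb R$ has a local minimum at $\bar x$ and $D^if(\bar x)=0$ for $1\le i\le k$, then some $A\in\partial^{k+1}f(\bar x)$ satisfies $A(u^{k+1})\ge0$ for all $u\in\mathbb R^n$.

The statement $(\mathrm P_{n,1})$ holds for every $n$. It follows from Bony's maximum principle [6, 7], or from Jensen's lemma [8, Lemma A.3]. These arguments touch the graph by hyperplanes and give no information on higher derivatives.

Two other results are close to our question. Thorbergsson and Umehara [9] proved that a smooth periodic function lies below one of its osculating trigonometric polynomials of any given degree. This covers even homogeneous functions of two variables that are smooth off the origin, by a method that depends on the cyclic order of the circle. Barbet, Daniilidis, and Soravia [10] studied touching $C^2$ minorants whose Hessian lies in the generalized Hessian, and showed that they need not exist in the plane. We know of no earlier study of $(\mathrm P_{n,k})$ for $k\ge3$.

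In this paper we prove the following for odd $k$.

1. $(\mathrm P_{n,k})$ holds if $k+1\ge250\,n^{3/2}\log n$. In any ambient dimension, one element serves all directions of a given subspace whose dimension satisfies this bound.
2. $(\mathrm P_{n,k})$ fails if $3\le k\le n-6$.
3. If $k\ge3$ and $n$ is large enough, it fails even for a convex function with values arbitrarily close, in ratio, to $|x|^{k+1}$.

Thus, in each dimension $n\ge9$, the rule is true at order two, false at the even orders from four to $n-5$, and true again at all high even orders. The order from which it always holds lies between constant multiples of $n$ and $n^{3/2}\log n$. We do not determine its exact growth.

The positive result is a pointwise maximum principle for operators that are sums of $(k+1)$th powers of directional derivatives. Its proof combines logarithmic plane waves, as in [11, 12], with a weighted polynomial approximation. The second result uses fundamental solutions that change sign. These were found by Maz'ya and Nazarov [13] and Davies [14], and studied systematically in [15]. The computation that we need is due to Koldobsky [16].

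Section 2 fixes notation and gives an estimate for spherical harmonics. Section 3 proves a one-sided Taylor formula with a single element of the subdifferential. Section 4 derives scalar and vector optimality conditions, and Section 5 contains the counterexamples in high dimension.

## 2. Preliminaries

Throughout, $k$ is odd and $d=k+1=2p$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $S$ for the unit sphere, and $\sigma$ for its uniform probability measure. Logarithms are natural.

A mapping $f:\mathbb R^n\to\mathbb R^m$ is $C^{k,1}$ if $D^kf$ exists and is locally Lipschitz. Following [2, 3], put
$$\partial^df(\bar x)=\operatorname{co}\{\lim D^df(x_j):x_j\to\bar x,\ D^df(x_j)\text{ exists}\}.\tag{1}$$
This is a nonempty compact convex set of symmetric $d$-linear mappings. The distance from $D^df(x)$ to it tends to zero as $x\to\bar x$; see [17]. We abbreviate $A(u,\dots,u)$ to $A(u^d)$.

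Let $C\subset\mathbb R^m$ be a closed convex cone with nonempty interior, and let $C^+$ be its dual cone. We call $A$ *positive semidefinite with respect to $C$* if $A(u^d)\in C$ for all $u$. A point $\bar x$ is a *local ideal solution* if $f(x)-f(\bar x)\in C$ near $\bar x$. The mapping $f$ is *$C$-convex* if $c^*\circ f$ is convex for every $c^*\in C^+$.

Let $\mathcal H_d(\mathbb R^n)$ consist of the even real functions that are homogeneous of degree $d$ and smooth off the origin. Each $g\in\mathcal H_d(\mathbb R^n)$ is $C^{k,1}$, its first $k$ derivatives vanish at $0$, and
$$\partial^dg(0)=\operatorname{co}\{D^dg(x):x\in S\}.\tag{2}$$

Let $n\ge2$. We use standard facts about spherical harmonics [18]. Write $\psi_l$ for the component of degree $l$ of a function $\psi$ on $S$. Then $\|\psi_l\|_\infty\le(l+1)^{(n-1)/2}\|\psi_l\|_2$, and $\psi$ is smooth exactly when $\|\psi_l\|_2$ decays faster than every power of $l$.

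For a spherical harmonic $Y$ of even degree $l$, $a>-1$, and $x\in S$, the Funk–Hecke formula gives (see [19])
$$\int_S|x\cdot\xi|^aY(\xi)\,d\sigma(\xi)=\lambda_l(a)Y(x),\qquad
\lambda_l(a)=\lambda_0(a)\prod_{j=0}^{l/2-1}\frac{a-2j}{a+n+2j},\tag{3}$$
where $\lambda_0(a)=\int_S|\xi_1|^a\,d\sigma$. Differentiating in $a$ shows that the kernel $|x\cdot\xi|^a\log|x\cdot\xi|$ has multipliers $\lambda_l'(a)$.

For even $l>d$, the function $\lambda_l$ has a simple zero at $d$, and $1/|\lambda_l'(d)|$ grows at most polynomially in $l$. For even $l\ge2$, Bernoulli's inequality gives
$$\frac1{|\lambda_l'(0)|}=n\prod_{j=1}^{l/2-1}\Big(1+\frac n{2j}\Big)\le n\Big(\frac l2\Big)^{n/2}.\tag{4}$$

**Lemma 1.** *Let $n\ge2$, let $r\ge n+2$ be even, and let $\psi\in C^r(S)$ be even. Suppose that, for all orthonormal $\xi,\eta$, the $r$th derivative of $\theta\mapsto\psi(\xi\cos\theta+\eta\sin\theta)$ at $0$ has absolute value at most $B$. Then the series*
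$$\varphi=\sum_{l\ge2,\ l\text{ even}}\frac{\psi_l}{\lambda_l'(0)}\tag{5}$$
*converges uniformly, and $\|\varphi\|_\infty\le n^{1+r/2}B$.*

*Proof.* Averaging $\psi(\xi\cos\theta+\eta\sin\theta)$ over unit vectors $\eta\perp\xi$ multiplies $\psi_l$ by $Q_l(\cos\theta)$. Here $Q_l$ is the Gegenbauer polynomial normalized by $Q_l(1)=1$. It has an expansion $Q_l(\cos\theta)=\sum_ja_j\cos j\theta$ with
$$a_j\ge0,\qquad\sum_ja_j=1,\qquad\sum_ja_jj^2=Q_l'(1)=\frac{l(l+n-2)}{n-1}\ge\frac{l^2}n.$$
The $r$th derivative of the average at $\theta=0$ is a function of $\xi$ bounded by $B$. Its component of degree $l$ is $\pm(\sum_ja_jj^r)\psi_l$. By Jensen's inequality, $\sum_ja_jj^r\ge(l^2/n)^{r/2}$, so $\|\psi_l\|_2\le n^{r/2}l^{-r}B$. Together with (4), this gives
$$\frac{\|\psi_l\|_\infty}{|\lambda_l'(0)|}\le n\,l^n\|\psi_l\|_2\le n^{1+r/2}B\,l^{-2}.$$
Summing over $l\ge2$ proves the lemma. □

## 3. A One-Sided Taylor Formula with a Single Element

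We first approximate $z^p\log z$ by a polynomial. The error must be small relative to $z^p$ down to $z=1/n$. The construction uses the classical remainder formula for interpolation at Chebyshev nodes.

**Lemma 2.** *Let $n\ge2$, $p>4n+1$, and $\varepsilon=2\exp(-d/\sqrt{4n+1})$. There is a polynomial $q$ of degree at most $p$ such that $\Phi(z)=z^p\log z+q(z)$ satisfies*
$$|\Phi^{(j)}(z)|\le\varepsilon\,j!\,(nd^2)^j\max\{z,1/n\}^p\qquad(0\le z\le1,\ 0\le j<p).\tag{6}$$

*Proof.* Put $W=4n+1$ and $U(y)=T_p\big((2n+1-y)/(2n)\big)$, where $T_p$ is the Chebyshev polynomial. The zeros $y_1,\dots,y_p$ of $U$ lie in $(1,W)$, and $|U|\le1$ on $[1,W]$. Moreover,
$$U(0)\ge\frac12\Big(\frac{\sqrt W+1}{\sqrt W-1}\Big)^p\ge\frac1\varepsilon,\qquad
U(-t)\ge\frac1\varepsilon\Big(1+\frac tW\Big)^p\quad(t\ge0).\tag{7}$$

For each $T>0$, the expression
$$\log T+\int_0^T\frac{U(y)/U(-t)-1}{y+t}\,dt$$
is a polynomial in $y$ of degree less than $p$. Hence so is its pointwise limit on $y>0$ as $T\to\infty$, namely
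$$q_0(y)=\log y+U(y)\int_0^\infty\frac{dt}{(y+t)U(-t)}.$$
With $q(z)=z^pq_0(1/z)$, we obtain
$$\Phi=HJ,\qquad H(z)=z^pU(1/z),\qquad J(z)=\int_0^\infty\frac z{1+tz}\,\frac{dt}{U(-t)}.\tag{8}$$

We have $H(z)=H(0)\prod_i(1-y_iz)$ and $|H(0)|=2^{p-1}(2n)^{-p}\le n^{-p}$. Thus $|H(z)|\le n^{-p}$ on $[0,1/W]$, while $|H(z)|\le z^p$ on $[1/W,1]$.

Fix $z\in[0,1]$ and put $\zeta=\max\{z,1/n\}$. Then $|H|\le\zeta^p$ on $[0,\zeta]$. By Markov's inequality, differentiation increases the supremum norm on this interval of a polynomial of degree at most $p$ by at most the factor $2p^2/\zeta$. Therefore
$$|H^{(j)}(z)|\le(2np^2)^j\zeta^p.$$

By (7), $|J(z)|\le\varepsilon W/(p-1)\le\varepsilon$. For $1\le j<p$, we also have
$$|J^{(j)}(z)|\le\varepsilon\,j!\int_0^\infty t^{j-1}(1+t/W)^{-p}\,dt\le\varepsilon\,j!\,W^j.$$
Since $2np^2+W\le nd^2$, Leibniz's rule gives (6). □

For a finite positive Borel measure $\mu$ on $S$, define
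$$L_\mu g(x)=\frac1{d!}\int_SD^dg(x)(u^d)\,d\mu(u).\tag{9}$$
If $g$ is a homogeneous polynomial of degree $d$, then $L_\mu g$ is the constant $\int g\,d\mu$. The next result shows that one inequality survives for all of $\mathcal H_d(\mathbb R^n)$ when $d$ is large.

**Proposition 3.** *Suppose that $d\ge250\,n^{3/2}\log n$. For every $g\in\mathcal H_d(\mathbb R^n)$ and every finite positive Borel measure $\mu$ on $S$,*
$$\int_Sg\,d\mu\le\max_{x\in S}L_\mu g(x).\tag{10}$$

*Proof.* If $n=1$, then $g$ is a polynomial and equality holds. Let $n\ge2$, and let $r$ be the even member of $\{n+2,n+3\}$. Since $d\ge173\,n^{3/2}$ and $\log(250\,n^{3/2}\log n)\le10\log n$, we have
$$p>4n+1>r,\qquad r\sqrt n\le d,\qquad10n\le d,\qquad\frac d{\log d}\ge25\,n^{3/2}.\tag{11}$$

*Step 1: normalization.* Put $P(\xi)=\int_S(u\cdot\xi)^d\,d\mu(u)$. Replacing $\mu$ by $\mu+\delta\sigma$ and letting $\delta\downarrow0$ at the end, we may assume that $P^{1/d}$ is a norm.

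Let $M$ be an invertible matrix. Replace $g$ by $g\circ M^{-1}$, and replace $\mu$ by the image of $|Mu|^d\,d\mu(u)$ under $u\mapsto Mu/|Mu|$. This preserves both sides of (10) and replaces $P$ by $P\circ M^{\top}$. By John's ellipsoid theorem, we can choose $M$ so that $|\xi|/\sqrt n\le P(\xi)^{1/d}\le|\xi|$. Thus we may assume that
$$n^{-p}\le P\le1\quad\text{on }S.\tag{12}$$
Now $\mu(S)\lambda_0(d)=\int P\,d\sigma\le1$, and $\lambda_0(d)=\prod_{j<p}(2j+1)/(2j+n)$. Hence
$$\mu(S)\le\prod_{j=0}^{p-1}\frac{j+n}{j+1}\le\min\{n^p,(p+1)^{n-1}\}.\tag{13}$$

The sum of the components $g_l$ with $l\le d$ is the restriction of a homogeneous polynomial of degree $d$. Subtracting that polynomial changes both sides of (10) equally. So we may also assume that $g_l=0$ for $l\le d$.

*Step 2: an integral identity.* The function $w=\sum_{l>d,\ l\text{ even}}g_l/\lambda_l'(d)$ is smooth and even on $S$. It is orthogonal to every polynomial of degree at most $d$. By (3),
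$$g(x)=\int_S(x\cdot\xi)^d\log|x\cdot\xi|\;w(\xi)\,d\sigma(\xi)\tag{14}$$
for $x\in S$. The orthogonality makes the right side homogeneous of degree $d$, so (14) holds for all $x\ne0$.

In the sense of distributions, the $d$th derivative of $s^d\log|s|$ is $d!\log|s|$ plus a constant. Since $\int Pw\,d\sigma=0$, it follows that
$$h(x):=L_\mu g(x)=\int_S\log|x\cdot\xi|\;P(\xi)w(\xi)\,d\sigma(\xi).\tag{15}$$
Both sides are continuous off the origin, so this holds pointwise there. Consequently $\int h\,d\sigma=0$, and $h_l=\lambda_l'(0)(Pw)_l$ for even $l\ge2$.

Take $\Phi$ from Lemma 2 and define the even function
$$\psi(\xi)=\frac1{2P(\xi)}\int_S\Phi\big((u\cdot\xi)^2\big)\,d\mu(u),\qquad\xi\in S.\tag{16}$$
It belongs to $C^r(S)$ because $r<p$. Let $\varphi$ be given by (5). The difference between $\frac12\Phi((u\cdot\xi)^2)$ and $(u\cdot\xi)^d\log|u\cdot\xi|$ is a polynomial in $\xi$ of degree at most $d$. It is therefore orthogonal to $w$. By (14), (15), and Parseval's identity,
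$$\int g\,d\mu=\int Pw\,\psi\,d\sigma=\int h\varphi\,d\sigma=\int h\,(1+\varphi)\,d\sigma.\tag{17}$$
Also $\int\varphi\,d\sigma=0$. If $\|\varphi\|_\infty\le1$, then $1+\varphi$ is a probability density, and (10) follows.

*Step 3: the bound on $\varphi$.* Fix orthonormal $\xi,\eta$. Regard functions on $S$ as functions of $\theta$ along the circle $\xi\cos\theta+\eta\sin\theta$. Put $\rho=d^{-3}$ and
$$[F]=\sum_{j=0}^r\frac{|F^{(j)}(0)|}{j!}\rho^j.$$
This is a submultiplicative norm on Taylor polynomials of order $r$, with products truncated at that order.

For $u\in S$, let $z(\theta)=(u\cdot\xi\cos\theta+u\cdot\eta\sin\theta)^2$ and $z_0=z(0)$. Then $0\le z\le1$ and $|z^{(j)}|\le2^{j-1}$ for $j\ge1$. Hence $[z-z_0]\le2\rho$.

Write $P_0=P(\xi)=\int z_0^p\,d\mu$. By (12) and (13), $\mu(S)^{1/p}\le n\le n^2P_0^{1/p}$. Minkowski's inequality now gives
$$[P-P_0]\le\int\big((z_0+2\rho)^p-z_0^p\big)\,d\mu\le P_0\big((1+2n^2\rho)^p-1\big)\le\frac{P_0}2,$$
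where we used $2n^2\rho p=n^2/d^2\le1/100$. Summing the geometric series, we get $[1/P]\le2/P_0$.

By (6) and the chain rule,
$$[\Phi\circ z]\le\varepsilon\max\{z_0,1/n\}^p\sum_{j=0}^r(2nd^2\rho)^j\le2\varepsilon\,(z_0^p+n^{-p}).$$
Integrating in $u$ and using (12) and (13), we obtain
$$[\psi]\le\frac{2\varepsilon}{P_0}\big(P_0+n^{-p}\mu(S)\big)\le2\varepsilon\big(1+\mu(S)\big)\le2\varepsilon d^{n-1}.$$

Lemma 1 thus applies with $B=2\varepsilon\,r!\,d^{3r+n-1}$. By (11),
$$\|\varphi\|_\infty\le4n(r\sqrt n)^rd^{3r+n-1}e^{-d/\sqrt{4n+1}}\le d^{11n}e^{-d/\sqrt{4n+1}}<1.$$
Here we used $4r+n\le11n$ and $11n\sqrt{4n+1}<25\,n^{3/2}$. □

We now pass to arbitrary $C^{k,1}$ mappings. Denote the Taylor remainder at $\bar x$ by
$$\mathcal R(x)=f(\bar x+x)-f(\bar x)-\sum_{i=1}^k\frac1{i!}D^if(\bar x)(x^i).$$

**Theorem 4.** *Let $k$ be odd, let $f:\mathbb R^n\to\mathbb R^m$ be $C^{k,1}$, and let $\bar x\in\mathbb R^n$ and $c^*\in\mathbb R^m$. Let $V\subset\mathbb R^n$ be a subspace of dimension $\nu\ge1$ with $k+1\ge250\,\nu^{3/2}\log\nu$. Then there is one element $A\in\partial^{k+1}f(\bar x)$ such that*
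$$\frac{\langle c^*,A(u^{k+1})\rangle}{(k+1)!}\ge\liminf_{t\downarrow0}\frac{\langle c^*,\mathcal R(tu)+\mathcal R(-tu)\rangle}{2t^{k+1}}\qquad\text{for all }u\in V.\tag{18}$$

*Proof.* Put $K=\{c^*\circ A:A\in\partial^df(\bar x)\}$ and
$$F_t(x)=\frac{\langle c^*,\mathcal R(tx)+\mathcal R(-tx)\rangle}{2t^d},\qquad0<t\le1.$$
The derivatives of $F_t$ of orders $0,\dots,k$ vanish at the origin. For almost every $x$,
$$D^dF_t(x)=\tfrac12\,c^*\circ\big(D^df(\bar x+tx)+D^df(\bar x-tx)\big).$$
Thus, on each ball, the functions $F_t$ are bounded in $C^{k,1}$. The essential supremum of $\operatorname{dist}(D^dF_t,K)$ on that ball tends to zero with $t$.

Let $g_T=T^{-1}\int_0^TF_{e^{-s}}\,ds$. By the Arzelà–Ascoli theorem, along some sequence $T\to\infty$ the functions $g_T$ converge locally uniformly to an even $C^{k,1}$ function $g$. For $a>0$,
$$e^{da}g_T(e^{-a}x)=\frac1T\int_a^{T+a}F_{e^{-s}}(x)\,ds,$$
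so $g$ is homogeneous of degree $d$. Also $g(u)\ge\liminf_{t\downarrow0}F_t(u)$. Testing $D^dg_T$ against smooth compactly supported probability densities shows that $D^dg\in K$ almost everywhere, since $K$ is closed and convex.

For $0<\delta<1$, let $\beta_\delta$ be a smooth probability density on the $n\times n$ matrices, supported within distance $\delta$ of the identity. Set
$$g^\delta(x)=\int g(Mx)\beta_\delta(M)\,dM.$$
A change of variables shows that $g^\delta(M'x)$ depends smoothly on the invertible matrix $M'$. Hence $g^\delta\in\mathcal H_d(\mathbb R^n)$. As $\delta\downarrow0$, we have $g^\delta\to g$ uniformly on $S$. By the chain rule, $\operatorname{dist}(D^dg^\delta(x),K)=O(\delta)$ uniformly for almost all $x$, and by continuity for all $x\ne0$.

Apply Proposition 3 to the restriction of $g^\delta$ to $V$, and let $\delta\downarrow0$. For every finite positive measure $\mu$ on $S\cap V$, we obtain
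$$\max_{A'\in K}\int\Big(\frac{A'(u^d)}{d!}-g(u)\Big)\,d\mu(u)\ge0.\tag{19}$$
The integrands form a compact convex set of continuous functions on $S\cap V$. If none were nonnegative, strict separation from the cone of nonnegative functions would give a positive measure violating (19). So some $A'\in K$ satisfies $A'(u^d)/d!\ge g(u)$ on $S\cap V$, and hence on $V$. This proves (18). □

In the Taylor formulas of [2, 3], the element of the subdifferential depends on the increment. Theorem 4 gives bounds with fixed elements.

**Corollary 5.** *Let $m=1$, let $k$ be odd, and let $k+1\ge250\,n^{3/2}\log n$. Suppose that $f$ is $C^{k,1}$ and that $(\mathcal R(tu)+\mathcal R(-tu))/t^{k+1}$ has a limit as $t\downarrow0$ for every $u$. Then there are $A_-,A_+\in\partial^{k+1}f(\bar x)$ such that, as $x\to0$,*
$$\frac{A_-(x^{k+1})}{(k+1)!}-o(|x|^{k+1})\le\frac{\mathcal R(x)+\mathcal R(-x)}2\le\frac{A_+(x^{k+1})}{(k+1)!}+o(|x|^{k+1}).$$

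*Proof.* Apply Theorem 4 with $V=\mathbb R^n$ and $c^*=\pm1$. The functions $F_t$ have a common Lipschitz constant on the unit ball, so their pointwise convergence is uniform on $S$. □

## 4. Positive Semidefinite Elements and Necessary Optimality Conditions

**Theorem 6.** *Let $k$, $f$, $\bar x$, $c^*$, and $V$ be as in Theorem 4. Suppose that $c^*\circ D^if(\bar x)$ vanishes on $V$ for $1\le i\le k$. Suppose also that, for some $\eta\ge0$,*
$$\langle c^*,f(\bar x+u)-f(\bar x)\rangle\ge\eta|u|^{k+1}$$
*for all small $u\in V$. Then some $A\in\partial^{k+1}f(\bar x)$ satisfies*
$$\langle c^*,A(u^{k+1})\rangle\ge(k+1)!\,\eta|u|^{k+1}\qquad\text{for all }u\in V.$$
*In particular, $(\mathrm P_{n,k})$ holds whenever $k$ is odd and $k+1\ge250\,n^{3/2}\log n$.*

*Proof.* For $u\in V$, we have $\langle c^*,\mathcal R(u)\rangle=\langle c^*,f(\bar x+u)-f(\bar x)\rangle$. The right side of (18) is therefore at least $\eta|u|^{k+1}$. For the last assertion, take $m=1$, $c^*=1$, $V=\mathbb R^n$, and $\eta=0$. □

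Consider a scalar function whose first $k$ derivatives vanish at $\bar x$. By [3, Theorem 6], positive definiteness of *all* elements of $\partial^{k+1}f(\bar x)$ implies growth of order $k+1$. In the range of Theorem 6, such growth implies positive definiteness of *some* element. For vector problems we obtain the following.

**Corollary 7.** *Let $k$ be odd with $k+1\ge250\,n^{3/2}\log n$, and let $f:\mathbb R^n\to\mathbb R^m$ be $C^{k,1}$. Let $c^*\in C^+\setminus\{0\}$ satisfy $c^*\circ D^if(\bar x)=0$ for $1\le i\le k$. If $f$ is $C$-convex, or if $\bar x$ is a local ideal solution, then some $A\in\partial^{k+1}f(\bar x)$ has $c^*\circ A$ positive semidefinite. In particular, $A(u^{k+1})\notin-\operatorname{int}C$ for every $u$.*

*Proof.* In both cases $\bar x$ is a local minimizer of $c^*\circ f$, so Theorem 6 applies. The last assertion holds because $c^*$ is negative on $-\operatorname{int}C$. □

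Even at an ideal solution, one cannot require $A$ to be positive semidefinite with respect to $C$.

**Example 8.** Let $m\ge2$, let $C$ be pointed, and let $k$ be any odd integer. We construct a counterexample on $\mathbb R^2$.

Choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta\ge0$ and $\beta=1$ on $[-1,1]$, and let $G_0^{(d)}=\beta$. Near $+\infty$ and near $-\infty$, the function $G_0$ is a polynomial of degree less than $d$. Hence $G(s)=-\beta(s/\lambda)G_0(s)$ has compact support and satisfies $G^{(d)}=-\beta+O(1/\lambda)$ uniformly. Fix $\lambda$ so large that $G^{(d)}\le-\beta+1/8$. For $\Lambda>\max|G|$, put
$$f_1(x)=x_2^d\big(G(x_1/x_2)+\Lambda\big)+\frac{x_1^d}{8\,d!},\qquad f_2(x_1,x_2)=f_1(x_2,x_1).$$
Both functions extend to members of $\mathcal H_d(\mathbb R^2)$ that are positive off the origin. We have $\partial_1^df_1\le1/4$ off the origin, and $\partial_1^df_1\le-3/4$ where $|x_1|\le|x_2|\ne0$. Thus $\partial_1^df_1+\partial_2^df_2\le-1/2$ on $S$.

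A two-dimensional subspace through an interior point of $C$ meets $C$ in a sector generated by two boundary vectors $a_1,a_2$, with $a_1+a_2\in\operatorname{int}C$. Supporting $C$ at these vectors gives $c_1^*,c_2^*\in C^+$ with $\langle c_i^*,a_j\rangle=\delta_{ij}$.

The origin is an ideal solution for $f=f_1a_1+f_2a_2$, and the first $k$ derivatives vanish there. Nevertheless, every $A\in\partial^df(0)$ satisfies
$$\langle c_1^*,A(e_1^d)\rangle+\langle c_2^*,A(e_2^d)\rangle\le-\tfrac12.$$
So no element is positive semidefinite with respect to $C$.

## 5. Counterexamples in High Dimension and for Convex Functions

In this section $d\ge4$. By (2), it suffices to find $f\in\mathcal H_d(\mathbb R^n)$ with $f>0$ and $\sum_i\partial_i^df<0$ on $S$.

The following lemma is essentially a case of Koldobsky's computation for the $\ell_q$ norms [16]. We include its short proof.

**Lemma 9.** *Let $N=d+4$. The operator $L'=\sum_{i=1}^N\partial_i^d$ has an even fundamental solution $E$ that is smooth off the origin, homogeneous of degree $-4$, and negative somewhere.*

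*Proof.* Let $\gamma(s)=(2\pi)^{-1}\int_{\mathbb R}e^{is\xi-\xi^d}\,d\xi$. This is a real even Schwartz function with $\gamma(0)>0$, $\int\gamma=1$, and $\int s^2\gamma(s)\,ds=0$. Define
$$F(y)=d\int_0^\infty s^3\prod_{i=1}^N\gamma(sy_i)\,ds.$$
The function $F$ is even, smooth off the origin, homogeneous of degree $-4$, and locally integrable. Its Fourier transform is
$$d\int_0^\infty s^{-d-1}\exp\Big(-s^{-d}\sum_i\xi_i^d\Big)\,ds=\Big(\sum_i\xi_i^d\Big)^{-1}.$$
Hence $E=(-1)^pF$ is a fundamental solution of $L'$. It suffices to show that $F$ takes both signs.

Since its Fourier transform is positive, $F$ has positive integral against a centered Gaussian. So $F$ is positive somewhere. For the other sign, there is $c>0$ such that
$$c|s|^3=\int_0^\infty\big(\cos s\xi-1+s^2\xi^2/2\big)\xi^{-4}\,d\xi.$$
Integrating against $\gamma$ gives
$$c\int_{\mathbb R}|s|^3\gamma(s)\,ds=\int_0^\infty(e^{-\xi^d}-1)\xi^{-4}\,d\xi<0.$$
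Therefore $F(e_1)<0$. □

**Theorem 10.** *Let $k\ge3$ be odd and $n\ge k+6$. There is a $C^{k,1}$ function $f:\mathbb R^n\to\mathbb R$, homogeneous of degree $k+1$ and positive off the origin, such that*
$$\sum_{i=1}^{k+6}A(e_i^{k+1})<0\qquad\text{for all }A\in\partial^{k+1}f(0).\tag{20}$$
*In particular, $(\mathrm P_{n,k})$ fails.*

*Proof.* It is enough to treat $n=k+6=N+1$. For larger $n$, add the $d$th power of the Euclidean norm of the remaining variables. Write $x=(t,y)\in\mathbb R\times\mathbb R^N$ and $L=\partial_t^d+L'$. The constants below do not depend on the parameters $\delta,a\in(0,1)$.

By Lemma 9, there is $\beta\in C_c^\infty(\mathbb R^N)$ with $\beta\ge0$ and $\int E\beta=-1$. The smooth function $G=-E*\beta$ satisfies
$$G(0)=1,\qquad L'G\le0,\qquad|D^jG(v)|\le c_j(1+|v|)^{-4-j}.$$
For $t\ne0$, put $v=y/(\delta t)$ and $g(t,y)=t^dG(v)$. Near a point $(0,y)$ with $y\ne0$, we have
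$$g(t,y)=-\delta^4t^{d+4}\int E(y-\delta tz)\beta(z)\,dz.$$
Thus $g$ extends to a member of $\mathcal H_d(\mathbb R^n)$ that vanishes on $t=0$.

Clearly $L'g\le0$. With $\Theta=v\cdot\nabla$, we also have
$$\partial_t^dg=\big((1-\Theta)(2-\Theta)\cdots(d-\Theta)G\big)(v).$$
Set
$$\omega(t,y)=\frac{\delta^2(t^2+|y|^2)}{\delta^2t^2+|y|^2}.$$
Since $(1+|v|^2)^{-1}\le\omega\le1$, there is $b>0$ such that
$$Lg\le b\,\omega^2\le b\,\omega^a\qquad\text{off the origin}.\tag{21}$$

Each partial derivative of $\log\omega$ of order $j\ge1$ is bounded by a constant times $|y|^{-j}$. Hence each partial derivative of $\omega^a$ of that order is bounded by a constant times $a\,\omega^a|y|^{-j}$. Leibniz's rule gives
$$L(y_1^d\omega^a)\ge(d!-ca)\,\omega^a$$
for $y\ne0$, and by continuity everywhere off the origin. Fix $a$ so small that $d!-ca\ge1$. By (21),
$$L(g-b\,y_1^d\omega^a)\le0.$$

Now fix $\delta$ with $b\,\delta^{2a}<1/(4N)$, and define
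$$f_0=g-b\,y_1^d\omega^a-\frac12t^d+\frac1{4N}\sum_{i=1}^Ny_i^d.$$
Then $f_0\in\mathcal H_d(\mathbb R^n)$ and $Lf_0\le-d!/4$. Also $f_0(\pm1,0)=1/2$. On $t=0$ we have $g=0$ and $\omega=\delta^2$, so $f_0$ is positive at all the other points $\pm e_i$ as well.

The polynomial $\sum_{i\ne j}x_i^{d-2}x_j^2$ is annihilated by $L$, because $d\ge4$. It is nonnegative and vanishes on $S$ only at the points $\pm e_i$. By compactness,
$$f=f_0+\Lambda\sum_{i\ne j}x_i^{d-2}x_j^2$$
is positive on $S$ for large $\Lambda$. Since $Lf\le-d!/4$, formula (2) gives (20). □

Convex functions are quasiconvex. The next result therefore shows that the element in [3, Theorem 9] cannot in general be chosen independently of the direction, even when $m=1$.

**Theorem 11.** *Let $k\ge3$ be odd and $0<\kappa<1$. For all sufficiently large $n$, there is a convex $f\in\mathcal H_{k+1}(\mathbb R^n)$ such that*
$$(1-\kappa)|x|^{k+1}\le f(x)\le(1+\kappa)|x|^{k+1}$$
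*and $\partial^{k+1}f(0)$ contains no positive semidefinite element.*

*Proof.* Fix an even $\beta\in C_c^\infty(\mathbb R)$ with $\beta(s)=s^d$ on $[-1,1]$. For $0<\delta<1$, put
$$\Psi(s,\tau)=\delta^d\tau^p\beta\Big(\frac s{\delta\sqrt\tau}\Big),\qquad g(x)=\sum_{i=1}^n\Psi(x_i,|x|^2).$$
Then $g\in\mathcal H_d(\mathbb R^n)$. Below, $c$ denotes constants independent of $n$ and $\delta$. We have
$$|\partial_s^j\partial_\tau^l\Psi(s,1)|\le c\,\delta^{d-j}\qquad(j+l\le d).$$
If $|s|<\delta$, then $\Psi$ equals $s^d$ near $(s,1)$.

Fix $x\in S$ and let $I=\{i:|x_i|\ge\delta\}$, so that $|I|\le\delta^{-2}$. For $u\in S$, with all derivatives of $\Psi$ evaluated at $(x_i,1)$,
$$D^2g(x)(u,u)=\sum_i\Psi_{ss}u_i^2+4(x\cdot u)\sum_{i\in I}\Psi_{s\tau}u_i+\sum_{i\in I}\big(2\Psi_\tau+4(x\cdot u)^2\Psi_{\tau\tau}\big).$$
Therefore
$$|D^2g(x)(u,u)|\le c\big(\delta^{d-2}+\delta^{d-1}|I|^{1/2}+\delta^d|I|\big)\le c\,\delta^{d-2}.\tag{22}$$
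Taking $u=x$ also gives $|g(x)|\le c\,\delta^{d-2}$.

Next consider $\partial_i^dg(x)$. The $i$th summand of $g$ contributes $d!$ if $i\notin I$, and at most $c$ in absolute value if $i\in I$. The other summands contribute only through derivatives in $\tau$. Their total is at most $c\,\delta^d|I|$ in absolute value. Hence
$$\frac1n\sum_{i=1}^n\partial_i^dg(x)\ge d!-c\,\delta^{d-2}-\frac c{n\delta^2}.\tag{23}$$

Let $f=|x|^d-2g$. The Hessian of $|x|^d$ on $S$ is at least $d$ times the identity. So (22) shows that, for small $\delta$, the function $f$ is convex and satisfies the required bounds in every dimension.

Finally, $\partial_i^d|x|^d=d!$. If $\delta$ is small and then $n$ is large, (23) gives $\sum_i\partial_i^df<0$ on $S$. The conclusion follows from (2). □

Theorems 6 and 10 together give the following bounds.

**Corollary 12.** *For $n\ge9$, there is a least odd integer $k_0(n)$ such that $(\mathrm P_{n,k})$ holds for all odd $k\ge k_0(n)$. It satisfies*
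$$n-5\le k_0(n)<250\,n^{3/2}\log n+1.$$

*Proof.* Existence and the upper bound follow from Theorem 6. The largest odd $k\le n-6$ satisfies $k\ge\max\{3,n-7\}$, and $(\mathrm P_{n,k})$ fails for it by Theorem 10. □

The constant $250$ has not been optimized. Whether $k_0(n)$ grows linearly in $n$ remains open.
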